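# Optimal one-sweep selection of equations for singular nonlinear systems with rank defects

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a singular root, the modified Brown algorithm of Ge, Xia and Liu accepts or defers each equation as it is met. We study how well conditioned the accepted equations can be, over all randomized rules that see exact gradients, decide irrevocably and always return a basis. Let the $n\times n$ Jacobian have rank defect $r$ and nonzero singular values in $[1,\kappa]$, and let $\gamma$ be the norm of the pseudoinverse of the accepted rows. If $n\to\infty$ and $\ln r=o(\ln\ln n)$, the optimal worst-case expectation of $\ln\gamma$ is $(1+o(1))\ln n\cdot\max\{1/2,\ \ln\kappa/\ln\ln n\}$. It is attained by shuffling the equations and using a fixed pivot tolerance. For large $r\le n/2$ and $\kappa\ge r^{35}$, the optimum lies between constant multiples of $r^{3/7}(\ln r)^{-1/2}\ln\kappa$ and $r^{1/2}\ln(4n/r)\ln\kappa$.

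*MSC:* 65H10; 65F35; 68W27

*Keywords:* Singular nonlinear system; Brown algorithm; Rank defect; Rank-revealing factorization; Random order; Lower bound

## 1. Introduction

Let $x^*$ be a solution of the system

$$F(x)=(f_1(x),\dots,f_n(x))^{\mathrm T}=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

and let $a_1,\dots,a_n$ be the rows of $A=F'(x^*)$. Throughout, $1\le r<n$ and

$$\operatorname{rank}A=n-r,\qquad a_j\ne0\quad(1\le j\le n),\qquad 1\le\sigma_{n-r}(A)\le\sigma_1(A)\le\kappa. \tag{1.2}$$

The first two conditions are those of Ge, Xia and Liu [9]. The third fixes the scale and bounds the condition number. The set of such matrices is denoted by $\mathcal A(n,r,\kappa)$.

The methods of Brown [4] and Brent [3] treat one equation at a time. In [9] they are extended to rank defects by postponing the equations whose gradients appear dependent. With exact gradients, the first phase of that method has the following form.

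**Algorithm 1.1.**

*Step 0:* Set $y=x_0$ and $S=\emptyset$.

*Step 1:* Choose an unexamined equation $j$. Let $z$ be the component of $\nabla f_j(y)$ orthogonal to the accepted gradients. Its length is the *pivot*.

*Step 2:* Either defer $j$, or accept it: add $j$ to $S$ and replace $y$ by $y-f_j(y)z/\|z\|^2$.

*Step 3:* If an unexamined equation remains, go to Step 1.

In [9], Step 2 compares a product of pivots with a tolerance. The deferred equations are then transformed to produce a regular system $T$. Let $A_S$ consist of the accepted rows, and put $\gamma=\|A_S^+\|_2$. The constants in [9, Section 3] depend on $\|T'(x^*)^{-1}\|$, which is at least $\gamma$.

This dependence cannot be removed. Take unit vectors $v\in\ker A$ and $c\in\mathbb R^n$, and a function $\psi$ with 1-Lipschitz derivative that equals $0$ on $(-\infty,0]$ and $t^2/16$ on $[t/2,\infty)$. Apply Algorithm 1.1 to $F(x)=Ax+\psi(v^{\mathrm T}x)c$ from $x_0=tv$. It sees exactly the rows of $A$ and ends at $x_0-t^2A_S^+c_S/16$. For the worst $c$, an initial error $t$ thus becomes at least $\gamma t^2/16$. Hence an estimate $\|y-x^*\|\le c_1\|x_0-x^*\|$, as in [9, Lemma 3.5], can hold uniformly over these systems only within radius $16c_1/\gamma$.

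We ask how small $\gamma$ can be made by improving Steps 1 and 2. The convergence theorem of [9] is not used. It needs further hypotheses: $F(x)=(x_1,x_1)^{\mathrm T}$ satisfies its assumptions at the origin, but the algorithm stops at every starting point $(0,t)$.

A *one-sweep rule* knows $n,r,\kappa$. It repeatedly chooses an unexamined index $j$, is shown $a_j$, and accepts or defers it irrevocably. Its choices may be any measurable functions of the rows seen and of random bits. We set $\gamma=\infty$ if the accepted rows are not a basis of the row space, and define

$$\Gamma(n,r,\kappa)=\inf_{\text{rules}}\ \sup_{A\in\mathcal A(n,r,\kappa)}\mathbb E\ln\gamma .$$

A rule with finite loss must therefore return a basis with probability one.

If all rows are known in advance, some $S$ has $\gamma\le\sqrt{1+r(n-r)}$; see Hong and Pan [13] and Gu and Eisenstat [11]. Deciding in one pass by a pivot tolerance is Heath's method [12], used in SuiteSparseQR [7]. Examples of Kahan's type [14] show that it can lose an exponential factor, and Foster [8] and Bischof [1] developed condition estimates for detecting such failures. Online row sampling, in arbitrary [2] or random order [10], keeps more rows than the rank. Damle [6] tests randomly sampled columns of matrices with orthonormal rows, which corresponds to $\kappa=1$. Shah and Urschel [18] obtain nearly exponential growth for randomized partial pivoting, where the pivot is chosen with all candidates in view. We know of no earlier bounds for Heath's rule in random order, or for $\Gamma$.

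Our main result is that, for $n\to\infty$, $\ln r=o(\ln\ln n)$ and any $\kappa=\kappa(n)\ge1$,

$$\Gamma(n,r,\kappa)=(1+o(1))\ln n\cdot\max\Big\{\frac12,\ \frac{\ln\kappa}{\ln\ln n}\Big\}. \tag{1.3}$$

For such defects, one sweep is within a factor $n^{o(1)}$ of the worst-case optimum with full information when $\kappa\le\sqrt{\ln n}$. For larger $\kappa$, it must pay about $\ln n/\ln\ln n$ powers of $\kappa$. When $r\le n/2$ is large and $\kappa\ge r^{35}$, we show that the number of powers is at least of order $r^{3/7}/\sqrt{\ln r}$ and at most of order $\sqrt r\ln(4n/r)$.

The algorithm is given in Section 2 and analysed in Section 3. Section 4 contains the lower bounds and a comparison.

## 2. The shuffled selection algorithm

Let $s(j,S)$ be the distance from $a_j$ to the span of the rows indexed by $S$, and put $\tau=(r+1)^{-1/2}$. The following is Heath's rule in random order.

**Algorithm 2.1.**

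*Step 0:* Order the rows uniformly at random and set $S=\emptyset$.

*Step 1:* Take the next row $j$. Accept it if $s(j,S)\ge\tau$, and defer it otherwise.

*Step 2:* If a row remains, go to Step 1.

**Lemma 2.1.** *In every order, Algorithm 2.1 defers exactly $r$ rows and returns a basis.*

**Proof.** The accepted rows are independent, so at least $r$ rows are deferred. Suppose that $r+1$ are deferred, and replace them by their projections on the span of the accepted rows. The new matrix has rank at most $n-r-1$. It differs from $A$ by less than $\tau\sqrt{r+1}=1$ in norm, contrary to (1.2). □

**Remark.** The algorithm uses only the pivots, which Brent's sweep computes anyway. It does not use $\kappa$.

## 3. Conditioning analysis

Matrix norms are spectral, and $\preceq$ is the semidefinite order. Let the columns of $W\in\mathbb R^{n\times r}$ be an orthonormal basis of $\ker A^{\mathrm T}$, and let $w_j^{\mathrm T}$ be its rows. By (1.2),

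$$I-WW^{\mathrm T}\preceq AA^{\mathrm T}\preceq\kappa^2(I-WW^{\mathrm T}). \tag{3.1}$$

For an index set $Y$ and $j\in Y$, put

$$M(Y)=\sum_{i\in Y}w_iw_i^{\mathrm T},\qquad \ell(j,Y)=w_j^{\mathrm T}M(Y)^+w_j .$$

These leverage scores lie in $[0,1]$ and have sum at most $r$. A uniformly chosen member of $Y$ therefore has mean score at most $r/|Y|$, an observation familiar from uniform row sampling [5]. If $N\succ0$ and $N\succeq M(Y)$, then $w_j^{\mathrm T}N^{-1}w_j\le\ell(j,Y)$.

**Lemma 3.1.** *Let the rows indexed by $S$ be independent. Then $M(S^c)\succ0$, $\|A_S^+\|^2\le\|M(S^c)^{-1}\|$, and for $j\in S$,*

$$s(j,S\setminus\{j\})^2\le\frac{\kappa^2}{1+w_j^{\mathrm T}M(S^c)^{-1}w_j}. \tag{3.2}$$

**Proof.** The matrices $I-W_SW_S^{\mathrm T}$ and $M(S^c)=I-W_S^{\mathrm T}W_S$ have the same eigenvalues apart from $1$. The first two assertions now follow from (3.1).

The left side of (3.2) is the minimum of $x^{\mathrm T}AA^{\mathrm T}x$ over vectors supported on $S$ with $x_j=1$. The corresponding minimum for $I-WW^{\mathrm T}$ is a ratio of principal minors, namely $\det M(S^c)/\det M(S^c\cup\{j\})$. Apply (3.1) and the rank-one determinant formula. □

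We count time downwards. At *time $m$*, the set $U_m$ of unexamined rows has $m$ members, the accepted set is $S_m$, and *step $m$* examines the row $j_m$. Put

$$M_m=M(S_m^c),\qquad p_m(j)=1-w_j^{\mathrm T}M_m^{-1}w_j\quad(j\in U_m),\qquad \lambda_m=\ell(j_m,U_m),$$

and $K=(r+1)\kappa^2$. Then

$$I=M_n\succeq\dots\succeq M_0\succ0,\qquad\gamma^2\le\|M_0^{-1}\|.$$

Moreover $1-p_m(j)\le\ell(j,U_m)$. Given the earlier steps, $\lambda_m$ has mean at most $r/m$.

We also need the inequality

$$\min\{-\ln p,\ \ln K\}\le(1-p)\ln(eK),\qquad0\le p\le1. \tag{3.3}$$

For $p\ge1/K$, it follows by writing $-\ln p=(1-p)\ln(1/p)+p\ln(1/p)$. The remaining case follows from $p=1/K$.

**Lemma 3.2.** *If $j_m$ is accepted, then $\det M_{m-1}/\det M_m=p_m(j_m)\ge1/K$. In all cases $M_m\preceq(eK)^{\lambda_m}M_{m-1}$.*

**Proof.** A deferral leaves the matrix unchanged. On acceptance, write $w=w_{j_m}$ and $x=w^{\mathrm T}M_{m-1}^{-1}w$. Then $M_m=M_{m-1}+ww^{\mathrm T}\preceq(1+x)M_{m-1}$, and $p_m(j_m)=1/(1+x)$ is the ratio of determinants. By (3.2), $1+x\le\kappa^2/\tau^2=K$. Now use (3.3). □

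Fix integers $q\ge2$ and $h\ge1$. Put

$$m_i=\lfloor n/q^i\rfloor,\qquad N_i=M_{m_i},\qquad i_*=\lfloor\log_qn\rfloor+1 .$$

For $0\le i<i_*$, *stage $i$* consists of the steps $m_i\ge m>m_{i+1}$. It is *good* if every row $j$ accepted in it satisfies $w_j^{\mathrm T}N_{i+h}^{-1}w_j\le K$, and *bad* otherwise.

The next lemma is the main point of the analysis. A row that makes its stage bad would have been deferred had it come later, and only $r$ rows can be deferred.

**Lemma 3.3.** *The expected number of bad stages is at most $2rhq^h$.*

**Proof.** For at most $rh$ values of $i$, a deferral occurs in stages $i,\dots,i+h-1$. Let $\mathcal B_i$ be the event that stage $i$ is bad and no such deferral occurs. Write $m=m_i$ and $m'=m_{i+h}$, so that $m\le q^h(m'+1)$.

Call $j\in U_t$ *doomed* at time $t$ if $s(j,S_t)<\tau$. It then remains doomed until it is examined and deferred. By Lemma 2.1, at most $r$ rows are ever doomed.

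Let $D_i$ count the rows that are doomed at time $m'+1$ but not at time $m$. The first time at which a row is doomed lies in $(m_{i+h},m_i]$ for at most $h$ values of $i$. Hence $\sum_iD_i\le rh$.

For each order in $\mathcal B_i$, choose a row $j$ that makes stage $i$ bad. By (3.2),

$$s(j,S_{m'}\setminus\{j\})<\tau .$$

Remove $j$ and reinsert it in any of the last $m'+1$ positions. The run is unchanged up to time $m$. The next $m-m'-1$ rows are all still accepted, since omitting $j$ can only increase their pivots. At time $m'+1$, the accepted set is therefore the old $S_{m'}\setminus\{j\}$, and $j$ is doomed. It was not doomed at time $m$, because the original run accepted it. So $j$ is counted by $D_i$ in the new order.

The new order and $j$ determine the old order up to at most $m$ choices for the old position of $j$. Counting pairs gives

$$(m'+1)\,\mathbb P(\mathcal B_i)\le m\,\mathbb ED_i .$$

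Thus $\sum_i\mathbb P(\mathcal B_i)\le rhq^h$, and the lemma follows. □

**Theorem 3.1.** *Let $n\to\infty$ with $\ln r=o(\ln\ln n)$. Uniformly in $\kappa\ge1$ and $A\in\mathcal A(n,r,\kappa)$, Algorithm 2.1 satisfies*

$$\mathbb E\ln\gamma\le(1+o(1))\ln n\cdot\max\{1/2,\ \ln\kappa/\ln\ln n\}.$$

**Proof.** With sums over the steps $m$ of stage $i$, define

$$\xi_i=\sum_m\ell(j_m,U_{m_{i+1}}\cup\{j_m\}),\qquad\eta_i=\sum_m\lambda_m .$$

By exchangeability, $\mathbb E\xi_i\le m_ir/(m_{i+1}+1)\le qr$. The terms of $\eta_i$ lie in $[0,1]$, and their conditional means are bounded by the numbers $r/m$, whose sum is at most $qr$. Expanding the square gives

$$\mathbb E\eta_i^2\le qr+(qr)^2\le2(qr)^2 .$$

Suppose that stage $i$ is good, and let $N=N_{i+1}+KN_{i+h}$. Each row $j$ accepted in the stage has $x_j=w_j^{\mathrm T}N^{-1}w_j\le1$. Since $N\succeq M(U_{m_{i+1}})$,

$$\frac{x_j}2\le\frac{x_j}{1+x_j}=w_j^{\mathrm T}(N+w_jw_j^{\mathrm T})^{-1}w_j\le\ell(j,U_{m_{i+1}}\cup\{j\}).$$

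Summing $w_jw_j^{\mathrm T}\preceq x_jN$ over these rows gives $N_i\preceq(1+2\xi_i)N$.

Let $\mu_i$ be the least $\mu$ with $N_i\preceq\mu M_0$. Then $\gamma^2\le\mu_0$, and $\mu_i=1$ for $i\ge i_*$. The last inequality and Lemma 3.2 give

$$\mu_i\le\begin{cases}(2+4\xi_i)\max\{\mu_{i+1},K\mu_{i+h}\}&\text{if stage $i$ is good},\\[2pt] (eK)^{\eta_i}\mu_{i+1}&\text{if it is bad}.\end{cases}$$

Note that $\ln(2+4\xi_i)\le\ln(4qr)+\xi_i/(qr)$, and set

$$\alpha=\max\{\ln(4qr),\ h^{-1}\ln(4qrK)\}.$$

Downward induction on $i$ yields, for $0\le i\le i_*+h$,

$$\ln\mu_i\le\alpha(i_*+h-i)+\sum_{k\ge i}\frac{\xi_k}{qr}+\ln(eK)\sum_{k\ge i,\ k\text{ bad}}\eta_k .$$

Take $i=0$. Lemma 3.3 and the Cauchy–Schwarz inequality give

$$2\,\mathbb E\ln\gamma\le\alpha(i_*+h)+i_*+2qr\,(rhq^hi_*)^{1/2}\ln(eK). \tag{3.4}$$

Now fix $h$ and take $q=\lfloor(\ln n)^{1/(h+3)}\rfloor$. Put $E=\ln n\cdot\max\{1,\ 2\ln\kappa/\ln\ln n\}$. Since $r=(\ln n)^{o(1)}$, the coefficient of $\ln(eK)$ in (3.4) is at most $(\ln n)^{1-1/(2h+6)+o(1)}$. The last two terms are therefore $o(E)$. The first term is

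$$(1+o(1))\ln n\cdot\max\Big\{1,\ \frac1h+\frac{h+3}h\,\frac{2\ln\kappa}{\ln\ln n}\Big\}\le\Big(1+\frac4h+o(1)\Big)E .$$

Since $h$ is arbitrary, the theorem follows. □

For larger defects we use short runs of steps. Put

$$\phi_t(j)=\min\{-\ln p_t(j),\ \ln K\},\qquad\bar\phi(t)=\mathbb E\phi_t(j_1).$$

Both functions are nonincreasing in $t$. By exchangeability, $\mathbb E\phi_m(j_t)=\bar\phi(m)$ whenever $t\le m$. By (3.3),

$$\bar\phi(t)\le\min\{1,r/t\}\ln(eK). \tag{3.5}$$

**Lemma 3.4.** *Let $m>m'$, and let $\mu$ be the least number with $M_m\preceq\mu M_{m'}$. Then*

$$\mathbb E\ln\mu\le\ln(eK)+(m-m')\big(\bar\phi(m'+1)-\bar\phi(m)\big).$$

**Proof.** Let $X$ be the set accepted in steps $m,\dots,m'+1$. If $X$ is empty, then $\mu=1$ and (3.6) below is immediate. Otherwise put $G=I-W_XM_m^{-1}W_X^{\mathrm T}$. Apart from $1$, it has the same eigenvalues as $M_m^{-1/2}M_{m'}M_m^{-1/2}$. Hence

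$$\mu=1/\lambda_{\min}(G),\qquad\det G=\prod_{j_t\in X}p_t(j_t).$$

The diagonal entries of $G$ are $p_m(j_t)\ge p_t(j_t)\ge1/K$.

Scale $G$ symmetrically to a matrix $C$ with unit diagonal. By the arithmetic–geometric mean inequality, any $|X|-1$ eigenvalues of $C$ have product less than $e$. Thus $\lambda_{\min}(G)\ge\det C/(eK)$, and

$$\ln\mu\le\ln(eK)+\sum_{t=m'+1}^m\big(\phi_t(j_t)-\phi_m(j_t)\big). \tag{3.6}$$

Here the accepted rows contribute exactly $-\ln\det C$, and the deferred rows contribute nonnegative terms. Take expectations. □

**Theorem 3.2.** *For all $n,r,\kappa$ and $A\in\mathcal A(n,r,\kappa)$, Algorithm 2.1 satisfies*

$$\mathbb E\ln\gamma\le2\sqrt r\,\log_2(4n/r)\,\ln\big(e(r+1)\kappa^2\big).$$

**Proof.** Divide the steps into the ranges $(0,r]$, $(r,2r]$, $(2r,4r],\dots$, truncated at $n$. There are at most $\log_2(4n/r)$ ranges. Let $\rho$ be the untruncated length of one of them. By (3.5), $\bar\phi\le(r/\rho)\ln(eK)$ on it.

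Cut the range into at most $2\sqrt r$ runs of length at most $2\rho/\sqrt r$, and apply Lemma 3.4 to each run. The differences of $\bar\phi$ add up to at most its maximum on the range. So the range contributes at most $4\sqrt r\ln(eK)$ to $\mathbb E\ln\|M_0^{-1}\|$. Finally, $\gamma^2\le\|M_0^{-1}\|$. □

## 4. Lower bounds

Fix a rule that returns a basis almost surely on every matrix in $\mathcal A(n,r,\kappa)$. We use three observations.

First, $\gamma\ge1/\kappa$ always.

Second, suppose that the rows of $A$ are permuted uniformly before the rule starts. For fixed $A$ and fixed random bits, each order of examination arises from exactly one permutation. The order of examination is therefore uniform, and independent of $A$ and of the bits.

Third, call the current row *forced* if the unexamined rows can be replaced so that the new matrix lies in $\mathcal A(n,r,\kappa)$ and the current row lies outside the span of the accepted rows and the replacements. Almost surely every forced row is accepted. Otherwise one of the finitely many histories that defer a forced row would have positive probability. It would have the same probability for the new matrix, on which the rule would then fail.

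### 4.1. Small defects

Let $N=n-r\ge3$ and $\kappa>1$, and put

$$\omega^2=(1+\kappa^2)/2,\qquad\theta=\omega^2/\kappa=(\kappa+\kappa^{-1})/2 .$$

For a unit vector $u\in\mathbb R^N$ without zero entries, define

$$A=\operatorname{diag}\big(\omega(I-uu^{\mathrm T}),\ J\big)\in\mathcal A(n,r,\kappa), \tag{4.1}$$

where $J$ is the $r\times r$ matrix with all entries $1/r$. Every basis omits exactly one row $j$ of the first block, and then $\gamma\ge1/(\omega|u_j|)$.

**Lemma 4.1.** *Number the rows of the first block in their order of examination. If $j<N$ and $\sum_{i\ge j}u_i^2\le\theta^2\sum_{i>j}u_i^2$, then row $j$ is forced.*

**Proof.** We change only the first block. Let $P$ consist of its first $j$ rows, and let $E$ be their span. On $E$, the matrix $P^{\mathrm T}P$ has the eigenvalue $\omega^2$ with multiplicity $j-1$. Its remaining eigenvalue is $\varepsilon^2=\omega^2\sum_{i>j}u_i^2\in(0,\omega^2)$; let $z$ be a corresponding eigenvector.

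Let $q\in E$ be a unit vector orthogonal to the first $j-1$ rows. A ratio of Gram determinants gives

$$s^2:=\|Pq\|^2=\omega^2\,\frac{\sum_{i>j}u_i^2}{\sum_{i\ge j}u_i^2}\in[\kappa^2/\omega^2,\ \omega^2].$$

Suppose that $j\ge2$. Choose a unit vector $v\in E$ orthogonal to $q$ such that $z\in\operatorname{span}(v,q)$. Replace the unexamined rows by $(\omega^2-\varepsilon^2)^{1/2}v$ and $N-j-1$ orthonormal vectors orthogonal to $E$.

Let $B$ be the new block. The plane $\operatorname{span}(v,q)$ is invariant under $B^{\mathrm T}B$. The restriction to it has trace $1+\kappa^2$ and determinant

$$\omega^2\varepsilon^2+(\omega^2-\varepsilon^2)s^2\ge\omega^2s^2\ge\kappa^2 .$$

Its eigenvalues therefore lie in $[1,\kappa^2]$. The other nonzero eigenvalues are $\omega^2$ or $1$, and $B$ has rank $N-1$. Row $j$ is the only row not orthogonal to $q$.

If $j=1$, then $1\le s\le\kappa$. Take $N-2$ orthonormal rows orthogonal to the first row, and split one of them into two copies scaled by $2^{-1/2}$. □

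As a baseline, the lemma shows that the exponential loss in Kahan's example affects all deterministic rules.

**Corollary 4.1.** *If $n-r\ge3$ and $\kappa>1$, every deterministic one-sweep rule has $\gamma\ge\kappa^{-1}\theta^{\,n-r-1}$ on some matrix in $\mathcal A(n,r,\kappa)$.*

**Proof.** Define $u$ by $\sum_{i\ge j}u_i^2=\theta^{-2(j-1)}$ for $1\le j\le N$. Permute the rows so that the rule meets those of the first block in this order. Its first $N-1$ rows are forced, and $|u_N|=\theta^{-(N-1)}$. □

**Theorem 4.1.** *Let $n\to\infty$ with $\ln r=o(\ln\ln n)$, and let $\kappa=\kappa(n)\ge1$. Then (1.3) holds, and Algorithm 2.1 is asymptotically optimal.*

**Proof.** The upper bound is Theorem 3.1.

For every $\kappa\ge1$, take (4.1) with $\omega$ replaced by $1$ and $u_j=N^{-1/2}$. This gives $\Gamma\ge\frac12\ln N$, which suffices when $\kappa\le\sqrt{\ln n}$.

Now let $\kappa>\sqrt{\ln n}$, and put

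$$\beta=(\kappa-\kappa^{-1})/2\ge1,\qquad\rho=\lceil\ln n\rceil,\qquad L=\lfloor\log_\rho N\rfloor .$$

Set $n_0=0$, $n_i=\rho^i$ for $1\le i<L$, and $n_L=N$. *Class $i$* consists of the indices in $(n_{i-1},n_i]$. Take $u_j$ proportional to $\beta^{-i}$ on class $i$, and permute the rows of (4.1) at random.

With probability at least $1-L/\rho=1-o(1)$, the following holds for every $i$: among the indices $1,\dots,n_i$, the one examined last belongs to class $i$. On this event, each row $j$ of the first block other than the last is followed by a row $j'$ with $|u_j|\le\beta|u_{j'}|$. Since $1+\beta^2=\theta^2$, Lemma 4.1 shows that $j$ is forced.

The omitted row is therefore the last one. It belongs to class $L$, so $\gamma\ge\beta^{L-1}/\kappa$. Consequently

$$\Gamma\ge(1-L/\rho)(L-1)\ln\beta-\ln\kappa=(1-o(1))\frac{\ln n\,\ln\kappa}{\ln\ln n}.\qquad\square$$

### 4.2. Large defects

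We construct blocks of rows that reach full rank at staggered times, each multiplying the error passed to it. Staggered blocks go back to the matroid lower bound of Karp, Upfal and Wigderson [15]. Here many blocks also share the same nominal time, and they are linked so that the error passes through them in whichever order they fill.

**Lemma 4.2.** *Let $\kappa\ge8$, and let $A\in\mathcal A(n,r,\kappa)$ have its nonzero singular values in $[\kappa^{1/3},\kappa^{2/3}]$. Suppose that the current row $j$ has pivot $s\ge2\kappa^{-1/3}\|A\|$ and that no other row is a multiple of it. Then it is forced.*

**Proof.** Let $q$ be the unit direction of the component of $a_j$ orthogonal to the accepted rows. Put $c_i=a_i\cdot q/s$ for the unexamined rows, and $c_i=0$ otherwise. Replace $A$ by $(I-ce_j^{\mathrm T})A$.

The factor $I-ce_j^{\mathrm T}$ and its inverse $I+ce_j^{\mathrm T}$ have norms at most $1+\|A\|/s\le\kappa^{1/3}$. The new matrix therefore lies in $\mathcal A(n,r,\kappa)$. Its accepted and unexamined rows are orthogonal to $q$, while $a_j$ is not. □

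**The matrix.** Let $r\le n/2$ be large and $\kappa\ge r^{35}$. For a small absolute constant $c_0\le1/20$, put

$$b=\lfloor r^{4/7}\rfloor,\qquad g=\lfloor c_0b^{1/4}\rfloor,\qquad H=\lfloor c_0\sqrt{b/\ln b}\rfloor,\qquad\sigma=\kappa^{-1/6}\le b^{-10}.$$

There are $H$ groups of $g$ blocks, and each block has $b$ rows. The number of blocks is at most $b^{3/4}$, and the number of rows is $N=bgH\le r$.

The columns are of two kinds.

- A block $t$ in group $i$ has $d_t=\lfloor b/4\rfloor+i\lfloor b/(4H)\rfloor\le b/2$ *private* columns.
- Each ordered pair $(t,t')$ of distinct blocks in the same or adjacent groups has one *link* column.

Let $C_t$ consist of the private columns of $t$ and all links $(t,\cdot)$ and $(\cdot,t)$. Then $|C_t|\le d_t+6g<b$. For a set $Q$ of blocks, write $C_Q=\bigcup_{t\in Q}C_t$.

The rows of block $t$ vanish outside $C_t$. On $C_t$ they have independent standard normal entries, except that the entries in the columns $(t,\cdot)$ are multiplied by $\sigma$. Call this matrix $B$. It has $k<N$ columns.

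Form the direct sum of $B$, an identity matrix of order $n-r-k-1$, and a unit column with $r-N+k+1$ equal entries. Append $r$ zero columns and multiply by $\kappa^{1/2}b^2$. The result is an $n\times n$ matrix $A$, whose rows we permute at random. The added rows are orthogonal to those of $B$ and will be ignored. Until the final step we use the scale of $B$.

**The order.** Represent the order of examination by independent uniform times in $[0,1]$, now running forwards. The rows of each block are numbered by time. Let $T_t$ be the time of row $d_t$ of block $t$, and let $\Delta=24g/b$. Call $[T_t,T_t+\Delta]$ the *window* of $t$. A block is *isolated* if its window meets no other window.

**Lemma 4.3.** *With probability $1-o(1)$ as $r\to\infty$, the following hold.*

1. *Windows from different groups are disjoint and occur in the order of the groups.*
2. *By the end of its window, each block $t$ has had at least $|C_t|$ rows examined.*
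3. *Each group contains at least $g/2$ isolated blocks.*

**Proof.** Hoeffding's inequality gives

$$\mathbb P\big(|T_t-d_t/b|>1/(16H)\big)\le2e^{-b/(128H^2)}\le2b^{-3}.$$

The values $d_t/b$ for consecutive groups differ by at least $1/(5H)$, and $\Delta=o(1/H)$. This proves 1.

Given $T_t\le1-\Delta$, the number of rows of block $t$ in $(T_t,T_t+\Delta]$ is binomial with mean at least $12g$. It is less than $6g$ with probability at most $e^{-g}$. This proves 2.

The times $T_t$ are independent. By Stirling's formula, their beta densities are at most $C\sqrt b$ for an absolute constant $C$. A given window therefore meets another from its group with probability at most $2Cg\Delta\sqrt b\le48Cc_0^2$. This is at most $1/4$ for small $c_0$.

Changing one $T_t$ changes the number of windows isolated within its group by at most $3$. By the bounded differences inequality [16], this number is less than $g/2$ with probability at most $\exp(-2(g/4)^2/(9g))=e^{-g/72}$. A union bound over the groups, together with 1, proves 3. □

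Fix times with these properties. List the isolated blocks in time order as $t_1,\dots,t_L$. Then $L\ge gH/2$, and every link $(t_i,t_{i+1})$ exists. For an isolated block $t$, let $P_t$ be the set of blocks with earlier windows, and put

$$V_t=C_t\setminus C_{P_t},\qquad k_t=|V_t|.$$

These objects depend only on the times.

**The entries.** A standard Gaussian $d\times d$ matrix $G$ satisfies $\mathbb P(\|G^{-1}\|\ge x)\le2.35\sqrt d/x$; see [17]. Apply this with $x=b^2$, and apply Markov's inequality to $\|B\|_F^2$. With probability $1-o(1)$, we have $\|B\|\le b^2$ and the following for all blocks $t$.

- **(G1)** The first $d_t$ rows, restricted to the private columns, have least singular value at least $b^{-2}$.
- **(G2)** The first $|C_t|$ rows, restricted to $C_t$, have least singular value at least $\sigma b^{-2}$.
- **(G3)** If $t$ is isolated, the first $k_t$ rows, restricted to $V_t$, have least singular value at least $\sigma b^{-2}$.

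Call this event $\mathcal G$. On $\mathcal G$, property (G2) gives $\|Bx\|\ge\sigma b^{-2}\|x\|$ for all $x$. Hence $A$ has rank $n-r$, and its nonzero singular values lie in $[\kappa^{1/3},\kappa^{2/3}]$. Almost surely no two rows of $B$ are parallel. By Lemma 4.2, every deferred row of $B$ has pivot less than

$$\delta=2\sigma^2b^2 .$$

**Lemma 4.4.** *Almost surely on $\mathcal G$, the following hold for every isolated block $t$.*

1. *At time $T_t$, the accepted rows of the blocks in $P_t$ form a basis of $\mathbb R^{C_{P_t}}$.*
2. *The first $k_t$ rows of block $t$ are accepted.*

**Proof.** We first record an extension property. Let $Q$ be a set of blocks, and let $v$ be a unit vector supported on $C_Q$. By (G1), we can fill in the private columns of the blocks outside $Q$ to obtain a vector $x$ that is orthogonal to the first $d_{t'}$ rows of every block $t'\notin Q$. It satisfies $\|x\|\le2b^4$, and its products with the rows of the blocks in $Q$ equal those of $v$.

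For 1, the accepted rows are independent. Suppose that those of $P_t$ are all orthogonal to a unit vector $v$ supported on $C_{P_t}$. Extend $v$ with $Q=P_t$. At time $T_t$, each block $t'\notin P_t$ has had at most $d_{t'}$ rows examined. So $x$ is orthogonal to all accepted rows.

Every examined row lies within $\delta$ of their span, and hence has product at most $2b^4\delta$ with $x$ in absolute value. By Lemma 4.3(2) and (G2),

$$\sigma b^{-2}\le\sqrt N\cdot2b^4\delta\le4b^7\sigma^2 .$$

This contradicts $\sigma\le b^{-10}$.

For 2, let $a$ be one of the first $k_t$ rows. By (G3), some unit vector $v$ supported on $V_t$ is orthogonal to the other $k_t-1$ rows and has $|a\cdot v|\ge\sigma b^{-2}$. It is also orthogonal to all rows of $P_t$. Extend it with $Q=P_t\cup\{t\}$.

The row $a$ is examined before any window outside $Q$ begins. Thus $x$ is orthogonal to every row examined before $a$. The pivot of $a$ is at least $\sigma b^{-6}/2>\delta$, so $a$ is accepted. □

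**Theorem 4.2.** *There are absolute constants $c>0$ and $r_0$ such that, for $r_0\le r\le n/2$ and $\kappa\ge r^{35}$,*

$$\Gamma(n,r,\kappa)\ge c\,\frac{r^{3/7}}{\sqrt{\ln r}}\,\ln\kappa .$$

**Proof.** On $\mathcal G$, let $y$ solve $B_Sy=e_{j_0}$, where $j_0$ is row $k_{t_1}$ of block $t_1$. We follow $y$ along the links $(t_i,t_{i+1})$.

Let $t=t_i$ with $1<i<L$. By Lemma 4.4(1), the restriction of $y$ to $C_{P_t}$ is determined by the history up to time $T_t$. We define it from that history also outside $\mathcal G$, taking it to be zero if the accepted rows of $P_t$ are not then a basis of $\mathbb R^{C_{P_t}}$ containing $j_0$. The probabilities below are thus not conditioned on $\mathcal G$.

On $C_t$, multiply the coordinates $(t,\cdot)$ of $y$ by $\sigma$. Write the result as $(z,x)$, with $z$ on $C_t\cap C_{P_t}$ and $x$ on $V_t$. By Lemma 4.4(2), on $\mathcal G$ the vector $(z,x)$ is annihilated by the standard Gaussian vectors underlying the first $k_t$ rows of block $t$. Outside $\mathcal G$, define $x$ by these equations.

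The first $k_t-1$ equations give

$$x=x^0+\zeta\nu,\qquad x^0\perp\nu,$$

where $\nu$ is a unit null vector of a $(k_t-1)\times k_t$ Gaussian matrix. Up to sign, $\nu$ is uniform on the sphere.

The link $l=(t,t_{i+1})$ lies in $V_t$, so $k_t>d_t$. Row $k_t$ is therefore examined after time $T_t$, and it is independent of $z$, $x^0$ and $\nu$. The vectors $(z,x^0)$ and $(0,\nu)$ are orthogonal. The last equation thus shows that, conditionally, $\zeta$ is $\|(z,x^0)\|$ times a standard Cauchy variable. Hence

$$\mathbb P\big(|x_l|<b^{-1}|\nu_l|\,\|z\|\big)\le b^{-1},\qquad\mathbb P\big(|\nu_l|<b^{-2}\big)\le\sqrt{k_t}\,b^{-2}\le b^{-1}.$$

The link $(t_{i-1},t)$ is an unscaled coordinate of $z$. So on $\mathcal G$, outside an event of probability $2/b$,

$$|y_{(t_i,t_{i+1})}|\ge(\sigma b^3)^{-1}\,|y_{(t_{i-1},t_i)}| .$$

For $i=1$ we have $z=0$ and $x^0=0$, and $\zeta$ is the reciprocal of a standard normal variable. It follows in the same way that $|y_{(t_1,t_2)}|\ge(\sigma b^3)^{-1}$, outside an event of probability $2/b$.

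Now $L\le b^{3/4}$ and $(\sigma b^3)^{-1}\ge\kappa^{1/12}$. The scaling factor $\kappa^{1/2}b^2$ is at most $\kappa$. With probability $1-o(1)$, therefore, $A\in\mathcal A(n,r,\kappa)$ and

$$\gamma\ge\|y\|/\kappa\ge\kappa^{(gH/2-1)/12-1}.$$

By averaging, some fixed matrix in the class satisfies this bound with probability at least $1/2$ over the random bits. Since $\gamma\ge1/\kappa$ always, and $gH$ is of order $r^{3/7}/\sqrt{\ln r}$, the theorem follows. □

### 4.3. Comparison

The table gives the best possible worst-case value of $\mathbb E\ln\gamma$.

| Selection | Range | Value |
|---|---|---|
| All rows known [11] | all $r,\kappa$ | at most $\frac12\ln(1+r(n-r))$ |
| One sweep, deterministic | $n-r\ge3$, $\kappa>1$ | at least $(n-r-1)\ln\frac{\kappa+\kappa^{-1}}2-\ln\kappa$ |
| One sweep, randomized | $n\to\infty$, $\ln r=o(\ln\ln n)$ | $(1+o(1))\ln n\cdot\max\{\frac12,\frac{\ln\kappa}{\ln\ln n}\}$ |
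| One sweep, randomized | $r_0\le r\le n/2$, $\kappa\ge r^{35}$ | between $c\,r^{3/7}(\ln r)^{-1/2}\ln\kappa$ and $C\sqrt r\ln(4n/r)\ln\kappa$ |

(1) *Small defects.* For fixed $\kappa>1$, no deterministic replacement for the test in [9] avoids an exponential loss, even one that uses exact condition numbers of the rows seen. Shuffling removes this loss without extra function values. In the range of Theorem 4.1, no further refinement improves the leading term of $\mathbb E\ln\gamma$.

(2) *Large defects.* For $r=\lfloor n/2\rfloor$ and $\kappa\ge r^{35}$, the optimal number of powers of $\kappa$ is at least $n^{3/7-o(1)}$ and at most $O(\sqrt n)$. We have not closed the gap between these exponents.

(3) *Scope.* The results assume exact gradients. The lower bounds do not cover rules that may fail to return a basis, or methods that reverse earlier decisions or combine equations.
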